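# Estimation of surface area under a bounded number of linear intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the surface area of a compact set $S\subset\mathbb R^d$ from a subset $\mathbb X\subset S$ at Hausdorff distance at most $\varepsilon$ from $S$. Aaron, Cholaquidis and Fraiman proposed an estimator based on Crofton's formula. For smooth sets, they improved its rate by assuming that lines meet $\partial S$ at most $N$ times. We ask what this assumption gives without smoothness. For Lipschitz domains, where in general there is no uniform rate, we prove that it makes their estimator converge at the rate $\varepsilon^{1/(126N)}$. We also prove that no estimator has an exponent better than $N^{-1+o(1)}$. The optimal exponent is therefore $N^{-1+o(1)}$ in every dimension, and the same holds for iid samples. The upper bound comes from a partition lemma for plane curves, which also yields fractional differentiability and a Jarník-type bound for lattice points.

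## 1. Introduction

### 1.1 On surface area estimation and linear intersections

The known convergence rates for surface area estimation rely on convexity, or on some control of the curvature or of the parallel volume. With data from both inside and outside $S$, rates are given in [6] and [10]. The estimator in [10] is consistent for every set of finite perimeter, but its rates require a smooth boundary. With inside data only, the planar case is studied in [3] under rolling ball conditions.

Aaron, Cholaquidis and Fraiman [1] treat inside data in any dimension. They estimate the number of intersections of each line with $\partial S$ from two Devroye–Wise estimators, and then integrate over lines. Under rolling conditions and a regularity hypothesis on the apparent contours of $S$, the error is $\mathcal O(\sqrt\varepsilon)$. If in addition $\partial S$ has a *bounded number of linear intersections*, a truncated version has error $\mathcal O(\varepsilon)$.

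The most general result of this kind that we know is due to Cohen-Steiner and Commaret [5]. Using persistent homology (see also [7]), they estimate the intrinsic volumes of a parallel set of $S$ at a linear rate when $S$ has positive $\mu$-reach, and those of $S$ itself when it has positive reach. Their constants involve the mass of the normal bundle, which measures total absolute curvature.

Bounds on the number of linear intersections have a long history in geometry, under the names of bounded order [13] and $k$-convexity [2]. They do not control curvature. A disc with any number of sufficiently small right-angled notches has order at most $6$, zero reach, and arbitrarily large total absolute curvature. Nor do they reduce to convexity. By [4], plane curves of order $3$ split into a bounded number of convex arcs, but curves of order $4$ need not.

### 1.2 Roadmap

We study the following question, which to our knowledge has not been considered. *Does a bound $N$ on the number of linear intersections give a rate of convergence for non-smooth sets, and how does the best rate depend on $N$?*

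Section 2 introduces the class of sets. Section 3 shows that the estimator of [1], without truncation and without knowledge of $N$, has a polynomial rate with exponent at least $1/(126N)$. Section 4 shows that this exponent is optimal up to a factor $N^{o(1)}$. The rates are discussed in Section 5, and all proofs are in the Appendix.

## 2. Background

### 2.1 Notations

Throughout, $d\ge2$. We write $\mathcal B(x,t)$ for the closed ball, $\omega_d$ for the volume of the unit ball, and $B(S,t)$ for the closed parallel set of radius $t$. The Hausdorff distance is $d_H$, and $|\cdot|_k$ is the $k$-dimensional Hausdorff measure. The length of an interval $I$ is $|I|$.

### 2.2 Crofton's formula

Let $\mu$ be the motion invariant measure on lines. Writing a line as $y+\mathbb R\theta$ with $y\in\theta^\perp$, it is a constant multiple of $dy\,d\theta$. Put $n_E(L)=\#(L\cap E)$. With the appropriate normalization, every $(d-1)$-rectifiable set $E$ satisfies
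$$|E|_{d-1}=\int n_E\,d\mu ,$$
see [9, 3.2.26]. We will also use the one-dimensional area formula. If $\psi$ is Lipschitz on an interval and $E\subset \mathbb R$ is a Borel set, then
$$\int_{\psi^{-1}(E)}|\psi'(t)|\,dt=\int_E\#\psi^{-1}(b)\,db. \tag{1}$$

### 2.3 Restrictions on the shape

**Definition 2.1.** A set $E$ has *order at most $N$* if $n_E(L)\le N$ for $\mu$-almost every line $L$.

This is the almost-everywhere form of the condition in [1], which is also allowed there.

**Definition 2.2.** Fix $\Lambda,r_0,R>0$. For an integer $N\geq 2$, let $\mathcal F_N$ be the class of non-empty compact sets $S\subset\mathcal B(0,R)$ such that:

- $\partial S$ has order at most $N$;
- in the open ball of radius $r_0$ around any point of $\partial S$, and in suitable orthonormal coordinates, $S$ coincides with the subgraph of a $\Lambda$-Lipschitz function $g:\mathbb R^{d-1}\to\mathbb R$.

The letter $C$ denotes constants depending only on $d,\Lambda,r_0,R$, and never on $N$. The Lipschitz condition implies that, for some $\delta=\delta(d,\Lambda,r_0)>0$,
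$$|B(\partial S,t)|_d\le Ct,\qquad |S\cap\mathcal B(x,t)|_d\ge\delta\omega_dt^d\qquad(x\in S,\ 0<t\le4). \tag{2}$$

**Remark 1.** Neither condition alone allows uniformly consistent estimation. A fine sawtooth is Lipschitz and arbitrarily close to a segment of much smaller length. Two cubes separated by a thin slit have a boundary of order $4$, and are arbitrarily close to a single box.

## 3. Surface area estimation without rolling conditions

### 3.1 The estimator

Let $\mathbb X$ be compact and $\varepsilon>0$. Let $\hat n_{\varepsilon,\mathbb X}(L)$ be twice the number of connected components of $L\cap B(\mathbb X,4\varepsilon)$ that meet $B(\mathbb X,\varepsilon)$. This is the output of the gluing procedure of [1], and the estimator proposed there is
$$\hat I_{d-1}(\mathbb X,\varepsilon)=\int\hat n_{\varepsilon,\mathbb X}\,d\mu .$$

### 3.2 Main results on the estimator

**Theorem 3.1.** *Let $S\in\mathcal F_N$, and let $\mathbb X\subset S$ be compact with $d_H(\mathbb X,S)\le\varepsilon\le1$. Then*
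$$\big|\hat I_{d-1}(\mathbb X,\varepsilon)-|\partial S|_{d-1}\big|\le\int|\hat n_{\varepsilon,\mathbb X}-n_{\partial S}|\,d\mu\le CN\varepsilon^{\frac1{126N}} .$$

The theorem is deterministic, so it applies to trajectories as well as to finite samples. In the iid case it gives the following.

**Corollary 1.** *Let $\mathbb X_n$ be an iid sample from a density supported on $S\in\mathcal F_N$ and bounded from below on $S$ by $c_0>0$. Let $\varepsilon_n=(c_1\ln n/n)^{1/d}$ with $c_1\ge3\cdot2^d/(c_0\delta\omega_d)$. Then*
$$\big|\hat I_{d-1}(\mathbb X_n,\varepsilon_n)-|\partial S|_{d-1}\big|=\mathcal O\Big(\big(\ln n/n\big)^{\frac1{126dN}}\Big)$$
*almost surely, and also in expectation, uniformly in $S$ and in the density.*

### 3.3 Consequences for plane curves

The reason behind Theorem 3.1 is that bounded order is itself a smoothness condition. The first assertion below makes this precise. The second is an analogue of Jarník's bound $\mathcal O(n^{2/3})$ for strictly convex curves [11].

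**Corollary 2.** *Let $N\ge2$.*

1. *If $f$ is $\Lambda$-Lipschitz on $[0,1]$ and its graph has order at most $N$, then for $0<h<1$,*
$$\int_0^{1-h}|f'(t+h)-f'(t)|\,dt\le12\Lambda h^{\frac1{126N}}.$$
2. *If $n\ge1$, a simple arc in $[0,n]^2$ that meets every line in at most $N$ points contains at most $8N^2n^{1-\frac1{126N}}$ points of $\mathbb Z^2$.*

## 4. A lower bound for all estimators

In this section we assume $\Lambda\ge2\sqrt{d+15}$, $r_0\le1/4$ and $R\ge\sqrt d$.

**Theorem 4.1.** *For every $\tau\in(0,1)$ there is an $N_\tau$ with the following property. If $N\ge N_\tau$ and $\varepsilon$ is small enough (depending on $N,\tau,d$), then there are $S,S'\in\mathcal F_N$ and a finite set $\mathbb X\subset S\cap S'$ such that*
$$d_H(\mathbb X,S)\le\varepsilon,\qquad d_H(\mathbb X,S')\le\varepsilon,\qquad|S\triangle S'|_d\le\varepsilon,$$
*and*
$$|\partial S'|_{d-1}-|\partial S|_{d-1}\ge\varepsilon^{1/N^{1-\tau}} .$$

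**Corollary 3.** *Let $\mathbb X_n$ be an iid uniform sample on $S$. For $N\ge N_\tau$ and $n$ large enough, every estimator $T_n$ satisfies*
$$\sup_{S\in\mathcal F_N}\mathbb E_S\big|T_n(\mathbb X_n)-|\partial S|_{d-1}\big|\ge\tfrac18\,n^{-1/N^{1-\tau}} .$$
*The same holds if one observes $n$ uniform points of $[-R,R]^d$ labelled as inside or outside $S$.*

## 5. Discussion of the rates of convergence

Let $\gamma(N)$ be the supremum of the exponents $\gamma$ for which some function of $(\mathbb X,\varepsilon)$ estimates $|\partial S|_{d-1}$ with error $\mathcal O(\varepsilon^\gamma)$, uniformly on $\mathcal F_N$. Under the assumptions of Section 4, the two theorems give
$$\frac1{126N}\le\gamma(N)\le\frac{1}{N^{1-o(1)}}\qquad(N\to\infty).$$
By Corollaries 1 and 3, the minimax exponent for iid samples is also $N^{-1+o(1)}$ for each fixed $d$.

In this sense the estimator of [1] adapts to the unknown order. On the other hand, the rates $\sqrt\varepsilon$ and $\varepsilon$ of [1] and [5] cannot be extended to $\mathcal F_N$ for large $N$ by any method. This is already so for polyhedra, since the sets in Theorem 4.1 are polyhedra.

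We have not optimized the constant $126$, and we do not know whether $N\gamma(N)$ is bounded.

## 6. Appendix

### 6.1 Proofs of Theorem 3.1 and Corollaries 1 and 2

#### Sketch of the proof of Theorem 3.1

We measure how far an arc is from a segment by a quantity that transforms like an area under linear maps. Cutting an arc of order $N$ into $2^{125N}$ suitable pieces halves the sum of the square roots of this quantity. By affine invariance, the step can be iterated however flat the pieces become. It follows that few lines meet $\partial S$ at two nearby points, and such lines control the errors of the gluing procedure.

The averaging over directions in Lemma 6.1 is a discrete form of Kaufman's energy argument for projections [12]. A related second moment of the Crofton count is studied in [14].

#### 6.1.1 Some useful lemmas

Put $m=2^{125N}$. For a Lipschitz curve $\varphi:I\to\mathbb R^2$ and a subinterval $J\subset I$, define
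$$A(J)=\int_J\int_J|\det(\varphi'(s),\varphi'(t))|\,ds\,dt .$$

**Lemma 6.1.** *Let $\varphi$ be a simple Lipschitz arc of order at most $N$. For every $j\ge0$, $I$ can be cut into $m^j$ intervals $J$ such that $\sum_JA(J)^{1/2}\le2^{-j}A(I)^{1/2}$.*

*Proof.* Subarcs have order at most $N$, so by induction it suffices to treat $j=1$. We may assume $A(I)>0$. Let
$$h_J(\theta)=\int_J|\langle\varphi'(t),\theta\rangle|\,dt .$$
Then $h_I$ is a norm on $\mathbb R^2$. An invertible linear map preserves the order and multiplies every $A(J)$ by the same factor. By John's theorem we may therefore assume that $1\le h_I\le\sqrt2$ on the unit circle.

Parametrize by arc length, and let $\ell$ be the length. The mean of $h_I$ on the circle is $2\ell/\pi$, so $\ell\le\pi/\sqrt2$. Moreover, $A(I)=\int_Ih_I(\varphi'(s)^\perp)\,ds\ge\ell$.

Cut $I$ into consecutive intervals $J_1,\dots,J_m$ of length $\lambda=\ell/m$. Put
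$$w_k=\min_{\|\theta\|=1}h_{J_k}(\theta),\qquad W=\sum_kw_k .$$
Expanding the determinant in an orthonormal basis that contains a minimizing $\theta$ gives $A(J_k)\le2\lambda w_k$. By the Cauchy–Schwarz inequality,
$$\sum_kA(J_k)^{1/2}\le(2\ell W)^{1/2}\le(2W)^{1/2}A(I)^{1/2}.$$
It remains to show that $W\le1/8$.

Let $x_k$ be the image of the midpoint of $J_k$, and fix $i$. If $|\langle x_k-x_i,\theta\rangle|\le\lambda$, then $\langle\varphi,\theta\rangle$ maps $J_k$ into the interval of length $3\lambda$ centred at $\langle x_i,\theta\rangle$. By (1) and the bound on the order, for almost every unit vector $\theta$,
$$\sum_kw_k\,\mathbb 1\{|\langle x_k-x_i,\theta\rangle|\le\lambda\}\le3N\lambda .$$
Since $\|x_k-x_i\|\le|k-i|\lambda$, the mean of the indicator over $\theta$ is at least $\frac2\pi(1+|k-i|)^{-1}$. Thus
$$\sum_k\frac{w_k}{1+|k-i|}\le\frac{3\pi}2N\lambda .$$
Now sum over $i$, using $\sum_{i=1}^m(1+|k-i|)^{-1}\ge\ln m$. We obtain
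$$W\ln m\le\frac{3\pi}2N\ell\le\frac{3\pi^2}{2\sqrt2}N<10.5N .$$
Since $\ln m>86N$, this gives $W<1/8$. ∎

Suppose that $\varphi(t)=(t,f(t))$ with $f$ $\Lambda$-Lipschitz. Then $A(J)=\iint_{J^2}|f'(s)-f'(t)|\le2\Lambda|J|^2$. Let $a_J$ be the mean of $f'$ on $J$, and put $D(J)=\int_J|f'-a_J|$. We have $D(J)\le A(J)/|J|\le(2\Lambda A(J))^{1/2}$. Hence the partition of Lemma 6.1 satisfies
$$\sum_JD(J)\le2\Lambda|I|\,2^{-j}. \tag{3}$$

Let $\mathcal E_r$ be the set of lines that contain two distinct points of $\partial S$ at distance at most $r$. Put $r_1=r_0/(4+4\Lambda)$.

**Lemma 6.2.** *If $S\in\mathcal F_N$, $0<r\le r_1$ and $j\ge0$, then $\mu(\mathcal E_r)\le C(2^{-j}+m^jr)$.*

*Proof.* Cover $\partial S$ by at most $C$ balls $\mathcal B(x,r_1)$ with $x\in\partial S$. For such an $x$, take the coordinates of Definition 2.2 with origin $x$. Let $\Gamma$ be the graph of $g$ over the ball of radius $2r_1$ in $\mathbb R^{d-1}$. Then $\partial S\cap\mathcal B(x,2r_1)\subset\Gamma\subset\partial S$. So it suffices to consider lines with two points of $\Gamma$ at distance at most $r$.

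Write non-vertical lines as $\{(z+te,\,at+b):t\in\mathbb R\}$, where $e$ is a unit vector of $\mathbb R^{d-1}$ and $z\in\mathbb R^{d-1}$ is orthogonal to $e$. In these coordinates $\mu$ is a constant multiple of $(1+a^2)^{-(d+1)/2}\,de\,dz\,da\,db$. By Fubini's theorem, for almost every $(e,z)$ the graph of $f(t)=g(z+te)$ over $I=\{t:\|z+te\|\le2r_1\}$ has order at most $N$. Fix such a pair, and take the partition in (3).

A line that meets this graph twice has $|a|\le\Lambda$. Fix such an $a$, and let $n_J(b)=\#\{t\in J:f(t)-at=b\}$. By (1),
$$\int n_J(b)\,db=\int_J|f'-a|\le D(J)+|J|\,|a_J-a| .$$
By the intermediate value theorem, $n_J\ge1$ on an interval of length $|J|\,|a_J-a|$. Therefore $\{b:n_J(b)\ge2\}$ has measure at most $D(J)$.

If the two nearby intersections do not lie over the same $J$, their parameters are within $r$ of one of the cut points. Since $f(t)-at$ is $2\Lambda$-Lipschitz, this confines $b$ to a set of measure at most $4\Lambda m^jr$. The result follows from (3) by integrating over the bounded ranges of $a$, $z$ and $e$. ∎

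**Lemma 6.3.** *Under the hypotheses of Theorem 3.1, $\hat n_{\varepsilon,\mathbb X}\le CN$ almost everywhere. Moreover, for every $r>0$,*
$$\mu(\hat n_{\varepsilon,\mathbb X}\ne n_{\partial S})\le C\big(\mu(\mathcal E_r)+\varepsilon/r\big).$$

*Proof.* Given $L$, let $Q_1,\dots,Q_k$ be the components counted by $\hat n_{\varepsilon,\mathbb X}(L)=2k$. Each $Q_i$ is a segment containing a point $z_i$ within $\varepsilon$ of $\mathbb X$. Its endpoints are at distance $4\varepsilon$ from $\mathbb X$, and hence at least $3\varepsilon$ from $S$.

Let $V$ be uniform on $\mathcal B(0,2\varepsilon)$. The endpoints of $Q_i+V$ are outside $S$. By (2), $z_i+V$ is interior to $S$ with probability at least $\delta'=2^{-d}\delta$. Thus
$$\mathbb P\big(Q_i+V\text{ contains two points of }\partial S\big)\ge\delta' . \tag{4}$$
Summing over $i$ gives $\delta'\hat n_{\varepsilon,\mathbb X}(L)\le\mathbb E\,n_{\partial S}(L+V)$. The right-hand side is at most $N$ for almost every $L$, which proves the first assertion.

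Almost every line crosses $\partial S$ transversally at all its intersection points. Indeed, the points without a tangent plane form a null set by Rademacher's theorem. For each $\theta$, the points whose tangent plane contains $\theta$ project to a null subset of $\theta^\perp$, by the area formula. Hence, almost everywhere, $n_{\partial S}(L)$ is twice the number of components of $L\cap S$.

Let $\mathcal G$ be the set of lines with $|L\cap B(\partial S,4\varepsilon)|_1>r$. By Fubini's theorem, Markov's inequality and (2), $\mu(\mathcal G)\le C\varepsilon/r$. Take a transversal line $L\notin\mathcal E_r\cup\mathcal G$, and note that
$$S\subset B(\mathbb X,\varepsilon),\qquad B(\mathbb X,4\varepsilon)\setminus S\subset B(\partial S,4\varepsilon).$$
Every component of $L\cap S$ lies in some $Q_i$. No $Q_i$ contains two of them, because the gap between consecutive components is longer than $r$ and would lie in $B(\partial S,4\varepsilon)$.

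Consequently, if $\hat n_{\varepsilon,\mathbb X}(L)\ne n_{\partial S}(L)$, some $Q_i$ misses $S$. This $Q_i$ lies in $B(\partial S,4\varepsilon)$, so its length is at most $r$. Then (4) gives $\mathbb P(L+V\in\mathcal E_r)\ge\delta'$. By translation invariance, $\int\mathbb P(L+V\in\mathcal E_r)\,d\mu(L)=\mu(\mathcal E_r)$. So these lines have measure at most $\mu(\mathcal E_r)/\delta'$. ∎

#### 6.1.2 Proof of Theorem 3.1

The first inequality follows from Crofton's formula. Let $j\geq 0$ be the largest integer with $(4m)^j\le1/\varepsilon$, and put $r=r_1(2m)^{-j}$. By Lemmas 6.2 and 6.3,
$$\int|\hat n_{\varepsilon,\mathbb X}-n_{\partial S}|\,d\mu\le CN\big(2^{-j}+m^jr+\varepsilon/r\big)\le CN2^{-j}.$$
Finally, $2^{-j}\le2\varepsilon^{1/(125N+2)}\le2\varepsilon^{1/(126N)}$. ∎

#### 6.1.3 Proof of Corollary 1

Cover $S$ by $\mathcal O(n)$ balls of radius $\varepsilon_n/2$ centred in $S$. By (2), for $n$ large each of them misses the sample with probability at most $n^{-3}$. Thus $\mathbb P(d_H(\mathbb X_n,S)>\varepsilon_n)=\mathcal O(n^{-2})$. The almost sure bound follows from Theorem 3.1 and the Borel–Cantelli lemma.

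Every counted component has length at least $6\varepsilon_n$, so $\hat I_{d-1}\le C/\varepsilon_n$ for every sample. The exceptional event therefore contributes $\mathcal O(n^{-1})$ to the expectation. ∎

#### 6.1.4 Proof of Corollary 2

1. Compare $f'$ with the step function equal to $a_J$ on each $J$. By (3), the integral is at most $4\Lambda2^{-j}+2\Lambda m^jh$. Take the largest $j$ with $(2m)^j\le1/h$. The bound becomes $6\Lambda2^{-j}\le12\Lambda h^{1/(126N)}$.

2. By Banach's indicatrix theorem, each coordinate has variation at most $Nn$. So the arc is rectifiable, and $A(I)^{1/2}\le2Nn$.

   The number $A(J)/2$ is the area of the zonoid $\int_J[0,\varphi'(t)]\,dt$. By the Brunn–Minkowski inequality, $A^{1/2}$ is therefore superadditive on disjoint subarcs. A subarc with $N+1$ lattice points contains three non-collinear ones $x_1,x_2,x_3$, in this order, so it has $A\ge2|\det(x_2-x_1,x_3-x_2)|\ge2$.

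   It follows that any subarc $J$ contains at most $(N+1)(1+A(J)^{1/2})$ lattice points. By Lemma 6.1 the total is at most $(N+1)(m^j+2Nn2^{-j})$. For the largest $j$ with $(2m)^j\le n$, this is at most $2(N+1)(2N+1)n^{1-1/(126N)}\le 8N^2n^{1-1/(126N)}$. ∎

### 6.2 Proofs of Theorem 4.1 and Corollary 3

#### Sketch of the proof of Theorem 4.1

We repeatedly split the segments of a polygonal graph at random points, and tilt the pieces by a relative amount $1/M$. This is a random version of the Venetian blind construction (see [8]). The length gained at step $k$ decays only like $e^{-\mathcal O(k/M)}$, whereas the displacement decays at a rate independent of $M$.

The segments met by a fixed line are dominated by a branching process whose branching probability at step $j$ is about $1/j$. It runs for at most $M$ steps, so it produces roughly $M$ intersections. To control all lines at all scales, we stop splitting at the rare nodes where this bound fails. An induction of the type used for the Lovász local lemma shows that enough nodes survive.

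#### 6.2.1 A random construction

Fix integers $p\ge4$ and $T\ge2$, and put
$$\eta=1/p,\qquad M=pT^p,\qquad q=1-1/M,\qquad\kappa=(1-2\eta)^{-1}\le1+4\eta\le2 .$$
Constants $C_p$ depend only on $p$.

Attach to the nodes $v$ of the binary tree independent variables $U_v$, uniform on $[\eta,1-\eta]$, and closed intervals $I_v$ defined as follows. The root has generation $0$ and interval $[0,1]$. Each $I_v$ is divided, from left to right, into:

- the interval of its left child, of length $qU_v|I_v|$;
- the *gap* of $v$, of length $|I_v|/M$;
- the interval of its right child, of length $q(1-U_v)|I_v|$.

The interval of a child has length between $\eta|I_v|/2$ and $(1-\eta)|I_v|$.

Start from $f_0(x)=x$. To *split* a node $v$ of generation $k$ is to replace an affine piece of slope $q^k$ on $I_v$ by three pieces, of slope $q^{k+1}$ on the two children and $(1+q)q^k$ on the gap. The values at the endpoints of $I_v$ are preserved, because $q\cdot q^{k+1}+(1-q)(1+q)q^k=q^k$. The function moves by at most
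$$q^k|I_v|/M . \tag{5}$$
Let $f_k$ be obtained by splitting all nodes of generation less than $k$. The *segment* of a node $v$ of generation $k$ is the graph of $f_k$ over $I_v$.

Let $Z_j(a,b)$ be the number of segments of generation $j$ met by the line $y=ax-b$. Put $Z_j^*=\max\{Z_j(a,b):a\in[1,2],\ b\in\mathbb R\}$.

**Lemma 6.4.** *There is a number $K=C_pM^{1+5\eta}$ such that $\mathbb P(\max_{j\le M}Z^*_j>K)\le M^{-2}$.*

*Proof.* We first treat a fixed line with $a\in[1,2]$. It meets the segment of a node $w$ of generation $j\ge1$ if and only if $b$ belongs to the interval
$$P_w(a)=\{ax-f_j(x):x\in I_w\}\subset[-1,2],$$
whose length is $(a-q^j)|I_w|$. The corresponding interval of the left child shares the left endpoint of $P_w(a)$, and that of the right child shares the right endpoint. Their lengths relative to $P_w(a)$ are $\rho U_w$ and $\rho(1-U_w)$, where $\rho=q(a-q^{j+1})/(a-q^j)$. We have
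$$\rho-1=\frac{(1+q)q^j-a}{M(a-q^j)}\le\frac1{M(q^{-j}-1)}\le\frac1j .$$

Let $j\ge p$. Then $\rho(1-\eta)\le1$, so both intervals are contained in $P_w(a)$. Thus a child can be met only if its parent is. If $b$ has relative position $s\in[0,1]$ in $P_w(a)$, both children are met only if $s\le\rho U_w$ and $1-s\le\rho(1-U_w)$. This confines $U_w$ to an interval of length at most $1/j$, an event of probability at most $\kappa/j$.

Hence, given the variables of generation less than $j$, $Z_{j+1}$ is stochastically dominated by $Z_j+\mathrm{Bin}(Z_j,\kappa/j)$. For $u\in[0,1]$ and $0\le y<1/(1+u)$,
$$\frac{1-u}{1-y}+\frac u{(1-y)^2}\le\frac1{1-(1+u)y}.$$
Let $p\le i<j$ and $G=\prod_{t=i}^{j-1}(1+\kappa/t)$, so that $G\le e^{\kappa/i}(j/i)^\kappa\le2(j/i)^\kappa$. Iterate the last inequality backwards from generation $j$, starting with $y=1/(2G)$. This shows that, given the variables of generation less than $i$, the expectation of $(1-\frac1{2G})^{-Z_j}$ is at most $2^{Z_i}$. By Markov's inequality, for $z>0$,
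$$\mathbb P\big(Z_j\ge4(j/i)^\kappa(Z_i+z)\big)\le e^{-z}. \tag{6}$$

We now pass to all lines. Every $P_w(a)$ of generation $j$ has length at least $\sigma=(\eta/2)^j/M$, and its endpoints are $1$-Lipschitz in $a$. Take a grid of mesh $\sigma/8$ in $[1,2]\times[-2,3]$. Given $(a,b)\in[1,2]\times[-1,2]$, let $a'$ and $b_\pm$ be the grid values nearest to $a$ and $b\pm\sigma/4$.

If $b\in P_w(a)$, then $P_w(a)$ contains $[b,b+\sigma/2]$ or $[b-\sigma/2,b]$, so $P_w(a')$ contains $b_+$ or $b_-$. Thus $Z_j^*$ is at most twice the maximum of $Z_j$ over the grid. The grid has $\mathcal O(\sigma^{-2})$ points. By (6), with probability at least $1-M^{-3}$,
$$Z_j^*\le8(j/i)^\kappa\big(Z_i^*+C_p(j+\ln M)\big). \tag{7}$$

For each $j\in(p,M]$, apply (7) with the number $i=pT^t$, $t$ an integer, for which $i<j\le Ti$. All these inequalities hold simultaneously with probability at least $1-M^{-2}$. Since $\ln M\le C_pT$ and $\kappa\geq1$, they give
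$$j^{-\kappa}Z_j^*\le8\big(i^{-\kappa}Z_i^*+C_pT\big).$$
At most $p$ such steps lead back to generation $p$, and $Z_j^*\le2^p$ for $j\le p$. Therefore $Z_j^*\le C_pTM^\kappa\le C_pM^{1+5\eta}$ for all $j\le M$. ∎

Call a node $v$ of generation $i$ *good* if, for every $0\le j\le M$, each line with slope in $[q^i,2q^i]$ meets at most $K$ segments of descendants of $v$ of generation $i+j$.

After a translation and a rescaling of the axes by $|I_v|$ and $q^i|I_v|$, the construction below $v$ is a copy of the whole construction. So $v$ is good with probability at least $1-M^{-2}$. This event depends only on the $U_w$ in the subtree of $v$ with generations $i,\dots,i+M-1$.

Call $v$ *alive* if it and all its ancestors are good. Let $F_k$ be obtained from $f_0$ by splitting only the alive nodes of generation less than $k$. Its slopes are in $(0,2)$, $F_k(0)=0$ and $F_k(1)=1$. The vertices of its graph lie on the graph of $f_l$ for every $l\ge k$.

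**Lemma 6.5.** *For every realization and every $k$, the graph of $F_k$ has order at most $C_pK$.*

*Proof.* Consider a line $y=ax-b$ that avoids the countably many vertices of the graphs of the $f_l$. If $a\notin(0,2]$, it meets the graph of $F_k$ at most once. Otherwise let $i\ge0$ be the least integer with $q^i\le a$, so that $a\in[q^i,2q^i]$. If $k<i$, all slopes of $F_k$ exceed $a$, and there is again at most one intersection. Assume $k\ge i$.

*First step: there are at most $2K+1$ intersections over $I_v$, for each alive node $v$ of generation $i$.*

Let $j\ge0$ be the least integer with $(1+q)q^{i+j}\le a$. Then $j\le M$, because $q^M\le1/2$. On $I_v$, the function $ax-f_{i+j}(x)$ decreases on the gaps of all nodes of generation less than $i+j$. So it can cross the level $b$ upwards only on intervals of generation $i+j$. Since $v$ is good, there are at most $K$ upward crossings, and hence at most $2K+1$ crossings.

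For $l\ge i+j$, the function $f_l$ differs from $f_{i+j}$ only inside the intervals of generation $i+j$, where all its slopes are at most $a$. So the number of crossings is the same for $f_l$. Finally, for $l$ large, the graph of $F_k$ over $I_v$ is inscribed in that of $f_l$. A line that crosses a chord also crosses the corresponding arc, which proves the claim.

If $i=0$ the lemma follows, since either the root is alive or $F_k$ is affine.

*Second step: the case $i\ge1$.*

The function $H(x)=F_{i-1}(x)-ax+b$ is strictly increasing, since $a<q^{i-1}$. Outside the intervals of the alive nodes of generation $i-1$ we have $F_k=F_{i-1}$, so there is at most one intersection there. On the interval of such a node $v$, summing (5) over generations gives
$$|F_k-F_{i-1}|\le\frac{q^{i-1}|I_v|}M\sum_{t\ge0}(1-\eta)^t=\frac{p\,q^{i-1}|I_v|}M .$$

Suppose that there are intersections at $x<x'$, over two different alive nodes of generation $i-1$. Let $u$ be their last common ancestor, of generation $i-1-t$ with $t\ge1$. The gap of $u$ lies between $x$ and $x'$, and on it $H'=(1+q)q^{i-1-t}-a\ge q^{i-1}$. Therefore
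$$\frac{q^{i-1}|I_u|}M\le H(x')-H(x)\le\frac{2p\,q^{i-1}(1-\eta)^t|I_u|}M ,$$
which forces $t\le p\ln(2p)$.

So at most $2^{p\ln(2p)}$ alive nodes of generation $i-1$ carry intersections. Each consists of a gap and two children, and $F_k$ is affine on the gap and on any child that is not alive. By the first step, each such node carries at most $4K+3$ intersections. ∎

**Lemma 6.6.** *For every $k\ge0$ there is a realization in which the intervals of the alive nodes of generation $k$ have total length at least $q^{2k+1}$.*

*Proof.* Write the expectation of this total length as $q^k\nu_k$, and put $\nu_k=1$ for $k<0$. The descendants of a node $u$, taken $t$ generations below it, have total length exactly $q^t|I_u|$. So $q^k(\nu_{k-1}-\nu_k)$ is the expected total length of the nodes $v$ of generation $k$ that are not good but whose strict ancestors are all good.

For such a $v$, its ancestor of generation $k-M$, if there is one, is alive. That event and $|I_v|$ depend only on variables of generation less than $k$. They are thus independent of whether $v$ is good, and
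$$\nu_{k-1}-\nu_k\le M^{-2}\nu_{k-M}.$$

We claim that $\nu_k\ge(1-2M^{-2})\nu_{k-1}$ for all $k$. This is clear for $k<0$. If it holds for all indices below $k$, then $\nu_{k-1}\ge(1-2M^{-2})^{M-1}\nu_{k-M}\ge\nu_{k-M}/2$, and the last display gives it for $k$. Hence $\nu_k\ge(1-2M^{-2})^{k+1}\ge q^{k+1}$. ∎

#### 6.2.2 Proof of Theorem 4.1

For $F=F_k$, put
$$S_F=\{x\in[0,1]^{d-1}\times\mathbb R:\ -1\le x_d\le F(x_1)\}\subset\mathcal B(0,\sqrt d).$$

We first check the Lipschitz condition. Extend $F$ by constants outside $[0,1]$. In a ball of radius $1/4$ centred on $\partial S_F$, the set is described by only one of the two constraints on each coordinate. Choose $e=(\pm1,\dots,\pm1,\pm4)$, with each sign pointing inwards for the retained constraint. Since $F$ is $2$-Lipschitz, these constraints are preserved by adding any positive multiple of a vector in $\mathcal B(e,1/2)$. The set they define is therefore a subgraph over $e^\perp$, with Lipschitz constant at most $2\|e\|=2\sqrt{d+15}$.

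Next, the top of $S_F$ is a cylinder over the graph of $F$. The rest of $\partial S_F$ lies on the boundary of the convex set $[0,1]^{d-1}\times[-1,\infty)$. Projecting lines onto the $(x_1,x_d)$-plane and using Lemma 6.5, we see that $\partial S_F$ has order at most $C_p'M^{1+5\eta}$, for a constant $C'_p$.

Given $\tau$, fix $p$ with $1/(1+5\eta)>1-\tau$. For $N$ large, take the largest $T$ with $C'_pM^{1+5\eta}\le N$. Then every $S_{F_k}$ belongs to $\mathcal F_N$, and $M\ge N^{1/(1+5\eta)}/C_p$. So there is an $N_\tau$ such that
$$8p/M<N^{\tau-1}<1\qquad(N\ge N_\tau). \tag{8}$$

Let $k=\lceil p\ln(1/\varepsilon)\rceil$, take the realization given by Lemma 6.6, and put $S=S_{F_k}$ and $S'=S_{F_{k+1}}$. By (5),
$$\|F_{k+1}-F_k\|_\infty\le(1-\eta)^k/M\le\varepsilon/2 .$$
Thus $|S\triangle S'|_d\le\varepsilon$. Moreover, any finite $(\varepsilon/2)$-net $\mathbb X$ of $S\cap S'$ is within Hausdorff distance $\varepsilon$ of both sets.

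It remains to compare the areas. The second derivative of $\sqrt{1+s^2}$ exceeds $2/25$ on $[0,2]$. Splitting a node $v$ of generation $k$ preserves the mean slope on $I_v$, and changes the slope by $q^{k+1}$ on a gap of length $|I_v|/M$. By Taylor's formula, it increases the length of the graph by at least $q^{2k+2}|I_v|/(25M)$. The lateral faces change the area by at most $2d\varepsilon$ in total. Using Lemma 6.6 and $q\ge e^{-2/M}$, we obtain
$$|\partial S'|_{d-1}-|\partial S|_{d-1}\ge\frac{q^{4k+3}}{25M}-2d\varepsilon\ge\frac{q^7}{25M}\,\varepsilon^{8p/M}-2d\varepsilon .$$
By (8), this exceeds $\varepsilon^{N^{\tau-1}}$ for $\varepsilon$ small enough. ∎

#### 6.2.3 Proof of Corollary 3

Apply Theorem 4.1 with $\varepsilon=1/(2n)$, and let $\Delta$ be the difference of the two areas. The sets constructed above have volume at least $1$. So in both sampling models the laws of one observation under $S$ and $S'$ are within total variation distance $\varepsilon$, and the laws of the samples are within $1/2$.

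By Le Cam's two-point argument, the risks at $S$ and $S'$ add up to at least $\Delta/2$. One of them is therefore at least $\Delta/4\ge\frac18n^{-N^{\tau-1}}$. ∎

## References

[1] C. Aaron, A. Cholaquidis and R. Fraiman. Estimation of surface area. arXiv:2007.08484.

[2] O. Aichholzer, F. Aurenhammer, E. Demaine, F. Hurtado, P. Ramos and J. Urrutia. On $k$-convex polygons. *Comput. Geom.* 45 (2012).

[3] E. Arias-Castro and A. Rodríguez-Casal. On estimating the perimeter using the alpha-shape. *Ann. Inst. H. Poincaré Probab. Statist.* 53 (2017).

[4] I. Bárány, J. Matoušek and A. Pór. Curves in $\mathbb R^d$ intersecting every hyperplane at most $d+1$ times. *J. Eur. Math. Soc.* 18 (2016).

[5] D. Cohen-Steiner and A. Commaret. Persistent intrinsic volumes. arXiv:2407.14469.

[6] A. Cuevas, R. Fraiman and A. Rodríguez-Casal. A nonparametric approach to the estimation of lengths and surface areas. *Ann. Statist.* 35 (2007).

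[7] H. Edelsbrunner and F. Pausinger. Approximation and convergence of the intrinsic volume. *Adv. Math.* 287 (2016).

[8] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications.* Wiley, 1990.

[9] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[10] N. García Trillos, D. Slepčev and J. von Brecht. Estimating perimeter using graph cuts. *Adv. Appl. Probab.* 49 (2017).

[11] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24 (1926).

[12] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15 (1968).

[13] A. Marchaud. Sur les continus d'ordre borné. *Acta Math.* 55 (1930).

[14] S. Steinerberger. Quadratic Crofton and sets that see themselves as little as possible. arXiv:2211.03259.
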